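\documentclass{svjour3}
\usepackage{times}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Worst-Case Cost of Cooperation in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider agents that learn a parameter by combining local Bayesian updates with geometric averages of their neighbors' beliefs, and we ask whether they could all do better by not communicating. They could: on every connected network there is a correctly specified model in which each agent alone would identify the parameter, while all the cooperating agents favor a false hypothesis. We determine how long this can last and how much it can cost, measuring a belief by its expected logarithmic score. An explicit condition on the weight matrix $A$ is necessary and sufficient for an agent to have caught up, in every model, with isolated Bayesians, with the centralized Bayesian, or with any partition into Bayesian teams. In particular, the worst-case delay of agent $i$ relative to isolation is exactly $\lceil\max_j\sum_{s\ge0}(1-n[A^s]_{ij})_+\rceil$ rounds. At all times the network retains at least a fraction $1-1/e$ of the information it would have without communication, and we find the best constant for each number of agents and each time. The guarantees hold for arbitrary priors and parameter spaces.
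\end{abstract}

\section{Introduction}

In distributed learning, agents with private streams of data try to identify a common parameter while talking only to their neighbors. Exact Bayesian reasoning about other agents' beliefs is rarely feasible, so simple aggregation rules are used in its place \cite{jad12}. The standard rule takes a weighted geometric average of neighboring beliefs and multiplies it by the local likelihood. For finitely many hypotheses it learns at an exponential rate \cite{sha16,ned17a,lal18}. Nedi\'c, Olshevsky and Uribe \cite{ned17} derived it from stochastic mirror descent on a general parameter space and gave concentration bounds for countable and compact sets of hypotheses; see also \cite{uri22}.

This rule makes a trade. An agent gains access to the observations of others, but it discounts its own, and the exponents it places on the data of any one round always add up to one. An agent that never communicates also has a total exponent of one per round, and its belief is an exact posterior. Is the trade a good one? A well-informed agent can clearly lose by listening to poorly informed ones. Our question is whether \emph{everybody} can lose, and if so, for how long and by how much.

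Existing analyses do not settle this. The finite-time bounds of \cite{sha16,ned17a,ned17} contain a transient in which a mixing bound for the network is multiplied by a constant of the model, such as a bound on the log-likelihoods or on the logarithm of a Hellinger affinity. Wu and Uribe \cite{wu23} prove consistency, asymptotic normality and contraction rates under regularity conditions. These results do not show that a loss occurs, and they leave open whether the transient must depend on the model. The closest exact result that we know is due to Scala, Carpentiero, Matta and Sayed \cite{sca26}, who compute the limiting ratio of the distributed and centralized error probabilities for two Gaussian hypotheses. The same authors study in \cite{car26} the loss that remains for an optimal decentralized rule. For rational agents who observe actions, asymptotic learning speeds are compared with that of a single agent in \cite{hua24}. We have not found a finite-time comparison of geometric averaging with Bayesian learning that covers all models.

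We make three contributions. First, for every network, agent and pair of times, we give a necessary and sufficient condition for the agent to have caught up with a Bayesian benchmark in all models (Theorem~\ref{thm:time}). The transient can therefore be expressed as an additive delay that does not depend on the model, and we compute this delay exactly. Second, we find the smallest possible ratio between the information held by $n$ cooperating agents at time $k$ and that held by the same agents in isolation (Theorem~\ref{thm:all}). Its infimum over $n$ and $k$ is $1-1/e$. Third, on a fixed network the worst-case relative loss of agent $i$ is $\tau_i/k+O(k^{-2})$, where $2\tau_i=\sum_{s,j}|[A^s]_{ij}-1/n|$ (Theorem~\ref{thm:fixed}). This sum is the error term bounded in \cite[Lemma~2]{sha16} and \cite[Lemma~1]{ned17}, so that error term measures an actual loss.

Section~\ref{sec:setup} defines the rule and the score. Section~\ref{sec:sub} compares a cooperating agent with a Bayesian who sees a random subsample, which is the source of all our guarantees. Section~\ref{sec:model} constructs the family of models that gives all the converses. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:concl} lists open problems.

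\textbf{\textit{Notation}}: Superscripts $i,j$ refer to agents. The entries of a matrix $A$ are $a_{ij}$ or $[A]_{ij}$, its transpose is $A'$, and $A^0=I$. We set $[k]=\{1,\dots,k\}$, $x_+=\max(x,0)$ and $0^0=1$. The $j$th unit vector is $e_j$, the indicator vector of a set $C$ is $\one_C$, and $I(\cdot\,;\cdot)$ is mutual information.

\section{Problem Setup}\label{sec:setup}

Let $V=[n]$, $n\ge2$, be the set of agents. A \emph{model} consists of a measurable space $\Theta$, a common prior $\mu_0$, and for each agent $j$ a family of densities $p^j_\theta(x)$. We take the densities to be jointly measurable and positive, so that the update below is well defined. A model is \emph{finite} if $\Theta$ and the observation spaces are finite. Given the true parameter $\theta^*\in\Theta$, the observations $X^j_t$ are independent, and $X^j_t$ has density $p^j_{\theta^*}$. Starting from $\mu^i_0=\mu_0$, the agents run the rule of \cite{ned17},
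\begin{equation}\label{eq:rule}
\frac{d\mu^i_{t+1}}{d\mu_0}(\theta)\ \propto\ p^i_\theta(X^i_{t+1})\prod_{j=1}^n\Big(\frac{d\mu^j_t}{d\mu_0}(\theta)\Big)^{a_{ij}} .
\end{equation}
The network assumption of \cite{ned17} is in force throughout.

\begin{assumption}\label{as:graph}
The matrix $A$ is doubly stochastic with a positive diagonal, and its positive off-diagonal entries correspond to the edges of a connected undirected graph.
\end{assumption}

It follows that $|[A^s]_{ij}-1/n|\le\sigma^s$, where $\sigma<1$ is the second singular value of $A$.

Fix an agent $i$ and a time $K$. Label the observation $X^j_{K-s}$ by its age and its owner, $(s,j)\in E=\{0,\dots,K-1\}\times V$, and put
\[
w_{s,j}=[A^s]_{ij},\qquad
L_{s,j}(\theta)=\frac{p^j_\theta(X^j_{K-s})}{p^j_{\theta^*}(X^j_{K-s})},\qquad
Z(v)=\int_\Theta\prod_{(s,j)\in E}L_{s,j}^{\,v_{s,j}}\,d\mu_0
\]
for $v\in[0,1]^E$. Then $Z(v)>0$, and $\E Z(v)\le1$ by independence and Jensen's inequality. Unrolling Eq.~\eqref{eq:rule} gives $d\mu^i_K/d\mu_0=\prod L_{s,j}^{w_{s,j}}/Z(w)$. We always use this version of the density.

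\begin{definition}
The \emph{score} of agent $i$ at time $K$ is
\[
g^i_K=\E\log\frac{d\mu^i_K}{d\mu_0}(\theta^*)=-\E\log Z(w)\in[0,\infty].
\]
For a vector $\kappa$ of $n$ nonnegative integers, $b(\kappa)$ is the same quantity for the Bayesian posterior based on $\kappa_j$ observations of each agent $j$. Both depend on $\theta^*$. Their averages over $\theta^*\sim\mu_0$ are denoted by $\bar g^i_K$ and $\bar b(\kappa)$.
\end{definition}

At time $k$, agent $j$ in isolation has score $b(ke_j)$, and the centralized Bayesian has score $b(k\one_V)$. The average $\bar b(\kappa)$ is the mutual information between $\theta^*$ and the observations used. Whenever prior averages appear, we assume that $\bar b(e_j)<\infty$ for all $j$.

The logarithmic score is strictly proper: on average over the prior, no function of the data scores better than the posterior. In this respect it differs from the decay rate of false beliefs, whose use is criticized in \cite{sca26}. If $\Theta$ is countable and $\mu_0(\theta^*)>0$, a higher score means a smaller value of $\E\log(1/\mu^i_K(\theta^*))$. This number bounds the expected belief in false hypotheses. Divided by $\log2$, it also bounds the probability that a false hypothesis has the largest belief.

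\section{A Subsampling Approach to Geometric Averaging}\label{sec:sub}

\subsection{Exponents as inclusion probabilities}

It is well known that a geometric pool has a logarithmic score at least equal to the average score of its components; see, e.g., \cite{hes98}. We apply this fact to $\mu^i_K$, viewed as a pool of exact posteriors. There are many ways to view it so, and we will exploit this freedom. For $S\subseteq E$, let $\kappa_j(S)$ be the number of elements of $S$ owned by agent $j$.

\begin{lemma}\label{lem:sub}
The function $b$ is nondecreasing in each coordinate. If $S$ is a random subset of $E$ with $\PP((s,j)\in S)\le w_{s,j}$ for all $(s,j)$, then for every model and every $\theta^*$,
\[
g^i_K\ \ge\ \E\, b(\kappa(S)).
\]
\end{lemma}
\begin{proof}
For a fixed set $B$ we have $b(\kappa(B))=-\E\log Z(\one_B)$. If $B\subseteq B'$, the conditional expectation of $Z(\one_{B'})$ given the observations in $B$ is $Z(\one_B)$. Monotonicity follows from Jensen's inequality.

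We may therefore enlarge $S$ at random until $\PP((s,j)\in S)=w_{s,j}$ for all $(s,j)$. Then $w=\sum_B\PP(S=B)\one_B$, and H\"older's inequality gives
\[
\log Z(w)\le\sum_B\PP(S=B)\log Z(\one_B).
\]
All terms have integrable positive parts, so we can take expectations over the data. \qed
\end{proof}

The simplest choice takes one observation of each age $s$, whose owner is $j$ with probability $w_{s,j}$. At time $K=k$ it gives
\begin{equation}\label{eq:walk}
g^i_k\ge\E\,b(\kappa),\qquad\text{where}\quad \sum_j\kappa_j=k,\qquad
\frac{\E\kappa_j}{k}=\bar a_{ij}:=\frac1k\sum_{s=0}^{k-1}[A^s]_{ij}.
\end{equation}
The matrix $(\bar a_{ij})$ is doubly stochastic.

We also need the standard diminishing-returns property of conditionally independent observations \cite{kra05}, in the following form.

\begin{lemma}\label{lem:dim}
For all $\kappa$, $j$ and integers $0\le t\le k$ with $k\ge1$,
\[
\bar b(\kappa+te_j)\ \ge\ \Big(1-\frac tk\Big)\bar b(\kappa)+\frac tk\,\bar b(ke_j).
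\]
\end{lemma}
\begin{proof}
Adding a new observation $X$ to data $Y$ increases the information by $I(\theta^*;X\mid Y)=I(\theta^*;X)-I(X;Y)$, because $X$ and $Y$ are independent given $\theta^*$. This increment does not increase when $Y$ is enlarged. Hence $t\mapsto\bar b(\kappa+te_j)$ is concave, and its value at $t=k$ is at least $\bar b(ke_j)$. \qed
\end{proof}

\subsection{Models in which cooperation does no harm}

The cost that we study is absent from the two most familiar classes of examples.

\begin{proposition}\label{prop:safe}
The following hold on every network and at every time $k$.
\begin{enumerate}[(a)]
\item If all agents have the same family of densities, then $g^i_k\ge b(ke_i)$ for all $i$ and $\theta^*$.
\item Suppose that $X^j_t$ is $f^j(\theta^*)$ plus centered Gaussian noise of known variance $v_j$, where the real functions $f^j$ have finite fourth moments under $\mu_0$. Then $\sum_i\bar g^i_k\ge\sum_j\bar b(ke_j)$.
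\end{enumerate}
\end{proposition}
\begin{proof}
In case (a), $b(\kappa)$ depends only on $\sum_j\kappa_j$, and Eq.~\eqref{eq:walk} applies. In case (b), put $Y_j=f^j(\theta^*)/\sqrt{v_j}$ and let the $N_j$ be independent standard Gaussians. Payar\'o and Palomar \cite{pay09} proved that
\[
\Phi(t)=I\big(Y;(\sqrt{t_j}\,Y_j+N_j)_{j\in V}\big)
\]
is concave in $t\in[0,\infty)^n$. Sample means are sufficient, so $\bar b(\kappa)=\Phi(\kappa)$. Thus $\bar b(\kappa)\ge\sum_j(\kappa_j/k)\bar b(ke_j)$ when $\sum_j\kappa_j=k$. Insert this in Eq.~\eqref{eq:walk} and sum over $i$. \qed
\end{proof}

\subsection{An example}

The following informal computation shows what can go wrong. It is made rigorous in the next section.

\begin{example}\label{ex:two}
Take two agents with all $a_{ij}=1/2$. The parameter is a uniformly random $2\times2$ matrix, each entry of which carries one large unit of information. Agent~1 observes random linear combinations of the rows, and agent~2 observes random linear combinations of the columns. Either agent alone learns all four units in two rounds.

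After two rounds of Eq.~\eqref{eq:rule}, and in suitable bases, agent~1 holds the first row with exponent $1$, the second row with exponent $1/2$, and the first column with exponent $1/2$. The entry $(2,2)$ has total exponent only $1/2$. Consider a false hypothesis that gets the other three entries right and declares this one to be fresh noise. Suppose that such hypotheses have a small total prior mass. Compared with the truth, the false hypothesis saves about one unit of log-prior and loses half a unit of log-likelihood. It therefore wins, and the score is about $3.5$ units instead of $4$.
\end{example}

\section{A Worst-Case Family of Models}\label{sec:model}

\subsection{Levels and profiles}

We compare agent $i$ at time $K\ge1$ with Bayesians at time $k\ge1$. The next quantity measures how much of a full sample of $k$ observations of agent $j$ is held by agent $i$.

\begin{definition}
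The \emph{level} of agent $j$ at agent $i$ is
\[
\ell_{ij}=\ell_{ij}(K,k)=\max\Big\{x\ge0:\ \sum_{s=0}^{K-1}\min\big([A^s]_{ij},x\big)\ge kx\Big\}.
\]
\end{definition}

The function $\psi_j(x)=\sum_{s<K}\min(w_{s,j},x)-kx$ is concave and piecewise linear, vanishes at $0$, and tends to $-\infty$. So $\psi_j\ge0$ exactly on $[0,\ell_{ij}]$, and $\psi_j(\ell_{ij})=0$. Call $(s,j)$ \emph{heavy} if $w_{s,j}>\ell_{ij}$ and \emph{light} otherwise, and let $h_j$ be the number of heavy observations of agent $j$. The right derivative of $\psi_j$ at $\ell_{ij}$ is $h_j-k$, and it must be negative. Hence
\begin{equation}\label{eq:light}
h_j<k,\qquad \sum_{s:\,(s,j)\text{ light}}w_{s,j}=(k-h_j)\,\ell_{ij}.
\end{equation}
The \emph{profile} $(\lambda^j_1,\dots,\lambda^j_k)$ lists the $h_j$ heavy weights, followed by $k-h_j$ copies of $\ell_{ij}$. For a nonempty set $U\subseteq V$, define
\[
\Gamma_i(U)=\frac1{k^{|U|}}\sum_{c\in[k]^U}\min\Big(1,\sum_{j\in U}\lambda^j_{c_j}\Big).
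\]
The smallest entry of a profile is $\lambda^j_k=\ell_{ij}$, so
\begin{equation}\label{eq:gamma}
\Gamma_i(U)<1\quad\Longleftrightarrow\quad\sum_{j\in U}\ell_{ij}<1 .
\end{equation}
If $K=k$, Eq.~\eqref{eq:light} forces every light weight to equal $\ell_{ij}$, and the profile is a rearrangement of the weights. In that case, with $T_1,\dots,T_n$ independent and uniform on $\{0,\dots,k-1\}$,
\begin{equation}\label{eq:same}
\Gamma_i(V)=\E\min\Big(1,\sum_{j=1}^n[A^{T_j}]_{ij}\Big).
\end{equation}

\subsection{The construction}

\begin{proposition}\label{prop:model}
Fix $A$, $K$, $k$, a nonempty $U\subseteq V$, and $\varepsilon\in(0,1)$. There are a finite model in which the agents outside $U$ observe constants, a number $\Lambda>0$, and a set $\Theta_0$ with $\mu_0(\Theta_0)>1-\varepsilon$, such that the following hold for every $\theta^*\in\Theta_0$.
\begin{enumerate}[(a)]
\item For $j\in U$ we have $b(ke_j)>(1-\varepsilon)\Lambda$. With probability greater than $1-\varepsilon$, the posterior based on $k$ observations of agent $j$ gives $\theta^*$ mass greater than $1-\varepsilon$.
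\item For $i\in V$ we have $g^i_K<(\Gamma_i(U)+\varepsilon)\Lambda$. If $\Gamma_i(U)<1$, then with probability greater than $1-\varepsilon$ some $\theta$ satisfies $\mu^i_K(\theta^*)<\varepsilon\mu^i_K(\theta)$.
\end{enumerate}
The two bounds on scores also hold for $\bar b(ke_j)$ and $\bar g^i_K$.
\end{proposition}
\begin{proof}
Write $m=|U|$ and $\Gamma_i=\Gamma_i(U)$. For a positive integer $M$, put $d=Mk^m$ and $\delta=(mk^2+2)/d$. Fix $M$ so large that $\delta<\varepsilon$, and that $\delta<1-\Gamma_i$ whenever $\Gamma_i<1$. Let $q\ge2^{k^m}$ be a prime, which will tend to infinity with everything else fixed, and set $\Lambda=d\log q$. We allow densities to vanish until the last step.

\emph{Step 1: the model.} Let $\Theta_0$ be the space of multilinear maps $(\F_q^k)^U\to\F_q^M$. It has dimension $d$. For $j\in U$ and $u\in\F_q^k$, let $R_{j,u}\theta$ be obtained from $\theta$ by fixing its $j$th argument to be $u$. Under $\theta\in\Theta_0$, agent $j\in U$ observes $(u,R_{j,u}\theta)$, with a fresh uniform $u$ in each round.

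Given an ordered basis $\beta^j$ of $\F_q^k$ for each $j\in U$, a map $\theta$ has coordinates $\theta_c=\theta((\beta^j_{c_j})_{j\in U})\in\F_q^M$, indexed by $c\in[k]^U$. For nonempty $Q\subseteq[k]^U$, let
\[
W(\beta,Q)=\{\theta\in\Theta_0:\ \theta_c=0\text{ for all }c\notin Q\}.
\]
This subspace has dimension $M|Q|$. The family $\mathcal W$ of all such subspaces has at most $2^{k^m}q^{mk^2}\le q^{mk^2+1}$ members. For each coset $H$ of each $W\in\mathcal W$ we add one hypothesis, called a \emph{decoy}, with densities $p^j_H=|H|^{-1}\sum_{\theta\in H}p^j_\theta$.

With probability $1-1/q$, the prior chooses a uniform element of $\Theta_0$. Otherwise it chooses a uniform $W\in\mathcal W$ and then a uniform coset of $W$. Hence a coset $H$ of $W(\beta,Q)$ satisfies
\begin{equation}\label{eq:prior}
\mu_0(H)\ge q^{-\delta d-M(k^m-|Q|)} .
\end{equation}
Every hypothesis has prior mass at least $q^{-2d}$. Since $Z(v)\ge\mu_0(\theta^*)$, we always have $-\log Z(v)\le2\Lambda$, whichever hypothesis is true.

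\emph{Step 2: isolated agents.} Let $\theta^*\in\Theta_0$ and $j\in U$. The vectors $u_1,\dots,u_k$ seen by agent $j$ form a basis with probability $1-O(1/q)$. Condition on such vectors. The map $\theta\mapsto(R_{j,u_t}\theta)_{t\le k}$ is then a linear bijection from $\Theta_0$ onto the space of possible responses. So the responses are uniform under the prior conditioned on $\Theta_0$. They are also uniform under the prior conditioned on the decoys, because that prior is invariant under translation by $\Theta_0$. The posterior mass of $\Theta_0$ thus remains $1-1/q$, and all of it sits on $\theta^*$. The ratio of posterior to prior at $\theta^*$ is $q^d$.

For arbitrary $u_1,\dots,u_k$ this ratio is at least one. Indeed, the response to $u$ is deterministic under $\theta^*$, so all likelihood ratios are at most one. Therefore $b(ke_j)\ge(1-O(1/q))\Lambda$, and (a) holds for large $q$.

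\emph{Step 3: cooperating agents.} Let $\theta^*\in\Theta_0$. If $\Gamma_i=1$, it suffices to note that $g^i_K\le-\log\mu_0(\theta^*)\le\Lambda+\log2$. Suppose that $\Gamma_i<1$, so that
\[
Q=\Big\{c\in[k]^U:\ \sum_{j\in U}\lambda^j_{c_j}<1\Big\}
\]
is nonempty. Let $u_{s,j}$ be the vector in observation $(s,j)$. With probability $1-O(1/q)$, for every $j\in U$ the $h_j<k$ vectors in heavy observations are linearly independent. On this event, complete them to a basis $\beta^j$, ordered so that $\beta^j_t$ comes from the observation of weight $\lambda^j_t$ for $t\le h_j$. Put $W=W(\beta,Q)$ and $H=\theta^*+W$. Under $H$ the response to $u$ is uniform on $R_{j,u}\theta^*+R_{j,u}W$, so
\[
L_{s,j}(H)=q^{-\dim R_{j,u_{s,j}}W}.
\]

Let $Q_{j,t}=\{c\in Q:c_j=t\}$. For $u=\beta^j_t$ we have $\dim R_{j,u}W=M|Q_{j,t}|$. Now let $u$ be arbitrary and $\theta\in W$. The coordinate of $R_{j,u}\theta$ with index $(c_l)_{l\ne j}$ vanishes unless some value of $c_j$ completes this index to an element of $Q$. If some value does, then so does $c_j=k$, because $\lambda^j_k$ is the smallest entry of the profile. Hence $\dim R_{j,u}W\le M|Q_{j,k}|$. We use the first formula for heavy observations and this bound for light ones. Since $|Q_{j,t}|=|Q_{j,k}|$ for $t>h_j$, Eq.~\eqref{eq:light} gives
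\begin{align*}
\sum_{s}w_{s,j}\dim R_{j,u_{s,j}}W
&\le M\sum_{t\le h_j}\lambda^j_t|Q_{j,t}|+M(k-h_j)\ell_{ij}|Q_{j,k}|
=M\sum_{c\in Q}\lambda^j_{c_j}.
\end{align*}
Summing over $j\in U$ and using Eq.~\eqref{eq:prior}, we get
\[
-\log_q\Big(\mu_0(H)\prod_{s,j}L_{s,j}(H)^{w_{s,j}}\Big)
\le\delta d+M(k^m-|Q|)+M\sum_{c\in Q}\sum_{j\in U}\lambda^j_{c_j}
=(\delta+\Gamma_i)d .
\]
Thus, with probability $1-O(1/q)$,
\[
-\log Z(w)\le(\Gamma_i+\delta)\Lambda
\qquad\text{and}\qquad
\frac{\mu^i_K(H)}{\mu^i_K(\theta^*)}\ge q^{(1-\Gamma_i-\delta)d}.
\]
Together with $-\log Z(w)\le2\Lambda$, this proves (b) for large $q$. The decoys have total prior mass $1/q$ and all scores lie in $[0,2\Lambda]$, so the bounds on prior averages follow as well.

\emph{Step 4: positive densities.} Fix a large $q$, and mix every density with weight $\eta$ of the uniform density. For any true hypothesis, consider the finitely many data arrays that have positive probability when $\eta=0$. Their probabilities, the resulting beliefs and the values of $Z$ converge as $\eta\to0$. The other arrays have total probability $O(\eta)$, and on them $|\log Z|=O(\log(1/\eta))$. So the scores converge, and all the strict inequalities persist for small $\eta>0$. \qed
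\end{proof}

The use of subspaces in Step 3 parallels the subspace test for Brascamp--Lieb inequalities \cite{ben08}.

\section{The Cost of Cooperation}\label{sec:main}

\subsection{The Exact Catch-Up Time}

Let $\mathcal C$ be a partition of $V$ into \emph{teams}. A team pools its observations and computes the exact posterior, so team $C$ has score $b(k\one_C)$ at time $k$. Singletons describe isolation, and a single team describes centralized inference. Our first main result says that one inequality separates a guarantee in all models from a complete failure in some model.

\begin{theorem}\label{thm:time}
Fix an agent $i$, times $K,k\ge1$, and a partition $\mathcal C$. The inequality
\begin{equation}\label{eq:catch}
g^i_K\ \ge\ \min_{C\in\mathcal C}b(k\one_C)
\end{equation}
holds for every model and every $\theta^*$ if and only if
\begin{equation}\label{eq:crit}
\sum_{C\in\mathcal C}\ \min_{j\in C}\ \ell_{ij}(K,k)\ \ge\ 1 .
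\end{equation}
More precisely:
\begin{enumerate}[(a)]
\item If $(x_C)$ is a probability vector with $x_C\le\min_{j\in C}\ell_{ij}$, then $g^i_K\ge\sum_Cx_C\,b(k\one_C)$ for every model and every $\theta^*$.
\item If Eq.~\eqref{eq:crit} fails and $\varepsilon>0$, there is a finite model in which Eq.~\eqref{eq:catch} fails for a set of $\theta^*$ of prior mass greater than $1-\varepsilon$. For these $\theta^*$, with probability greater than $1-\varepsilon$, every team gives $\theta^*$ mass greater than $1-\varepsilon$ at time $k$, whereas $\mu^i_K(\theta^*)<\varepsilon\max_\theta\mu^i_K(\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose a team $C$ with probability $x_C$. For each $j\in C$, the numbers $y_s=\min(w_{s,j}/x_C,1)$ add up to at least $k$, because $\psi_j(x_C)\ge0$. We select observations of agent $j$ by systematic sampling \cite{mad49}. Place half-open intervals of lengths $y_0,\dots,y_{K-1}$ end to end, starting at $0$, and select $(s,j)$ if the $s$th interval meets $\xi+\mathbb Z$, where $\xi$ is uniform on $[0,1)$. Then $(s,j)$ is selected with probability $y_s$, and at least $k$ observations of agent $j$ are selected.

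The resulting set $S$ satisfies $\kappa(S)\ge k\one_C$. Unconditionally, an observation $(s,j)$ whose owner belongs to team $C$ lies in $S$ with probability $\min(w_{s,j},x_C)\le w_{s,j}$. Lemma~\ref{lem:sub} gives the claim.

(b) Form $U$ by taking from each team one agent of smallest level. By Eq.~\eqref{eq:gamma}, $\Gamma_i(U)<1$. Apply Proposition~\ref{prop:model} with a tolerance smaller than both $\varepsilon/(n+1)$ and $(1-\Gamma_i(U))/2$. The posterior of each team is the posterior of its member in $U$. The claims follow, the last one by a union bound. \qed
\end{proof}

For $K=k\ge2$ we have $\sum_j\ell_{ij}=\sum_j\min_{s<k}[A^s]_{ij}\le a_{ii}<1$ for every $i$. Proposition~\ref{prop:model} with $U=V$ treats all agents at once. So on every network, and at every time $k\ge2$, there is a model in which, with high probability, each agent would have identified $\theta^*$ alone and all of them favor a false hypothesis when they cooperate.

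The next result says exactly how long this can last. Define
\[
\Delta_i=\max_{j}\sum_{s=0}^\infty\big(1-n[A^s]_{ij}\big)_+ .
\]

\begin{corollary}\label{cor:delay}
Let $D\ge0$ be an integer. If $D\ge\Delta_i$, then
\[
g^i_{k+D}\ \ge\ \frac1n\sum_{j=1}^nb(ke_j)\qquad\text{for all $k\ge1$, all models and all $\theta^*$.}
\]
If $D<\Delta_i$, then for every sufficiently large $k$ there are a finite model and a $\theta^*$ with $g^i_{k+D}<\min_jb(ke_j)$.
\end{corollary}
\begin{proof}
For $K=k+D$ and $x>0$ we can write
\[
\psi_j(x)=x\Big(D-\sum_{s<K}(1-w_{s,j}/x)_+\Big).
\]
If $D\ge\Delta_i$, then $\psi_j(1/n)\ge0$ for all $j$, and Theorem~\ref{thm:time}(a) applies with uniform weights.

If $D<\Delta_i$, there are $j_0$, $K_0$ and $x\in(0,1/n)$ with $\sum_{s<K_0}(1-w_{s,j_0}/x)_+>D$. Hence $\ell_{ij_0}<x$ whenever $K\ge K_0$. For every $j$ we have $\ell_{ij}\le k^{-1}\sum_{s<K}w_{s,j}$, which tends to $1/n$ as $k\to\infty$. So $\sum_j\ell_{ij}<1$ for large $k$, and Theorem~\ref{thm:time}(b) applies. \qed
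\end{proof}

When no agent can learn alone, the centralized benchmark is the relevant one. Put
\[
\Delta_i^\circ=\max_j\sum_{s=0}^\infty\big(1-n[A^s]_{ij}\big)\ \le\ \Delta_i .
\]

\begin{corollary}\label{cor:central}
We have $g^i_K\ge b(k\one_V)$ for every model and every $\theta^*$ if and only if $\sum_{s<K}[A^s]_{ij}\ge k$ for all $j$. For $K=nk+D$, this condition holds for all $k$ if $D\ge\Delta_i$, holds for all large $k$ if $D>\Delta_i^\circ$, and fails for all large $k$ if $D<\Delta_i^\circ$.
\end{corollary}
\begin{proof}
For a single team, Eq.~\eqref{eq:crit} says that $\psi_j(1)\ge0$ for all $j$, which is the stated condition. For $K=nk+D$ it reads $D\ge\sum_{s<K}(1-n[A^s]_{ij})$. \qed
\end{proof}

Thus any lower bound on the score of the centralized posterior at time $k$ holds for agent $i$ at time $nk+\lceil\Delta_i\rceil$, with no further assumption on the model.

The delay is a mixing time. The number $\Delta_i^\circ$ is the access time of Lov\'asz and Winkler \cite{lov95} from $i$ to the uniform distribution. Moreover, $\Delta_i\le\sum_s\max_j(1-n[A^s]_{ij})$, which is the mean of the fastest strong uniform time of Aldous and Diaconis \cite{ald87}. In spectral terms,
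\[
\Delta_i\le\sum_{s\ge0}\min(1,n\sigma^s)\le1+\frac{1+\log n}{1-\sigma}.
\]

\begin{example}
Take a ring with an even number $n\ge4$ of agents and lazy Metropolis weights $1/6$, $2/3$, $1/6$. By induction on $s$, the entry $[A^s]_{ij}$ is nonincreasing in the distance from $i$ to $j$. So the antipode $j$ of $i$ attains the maximum in $\Delta_i$, and for it $[A^s]_{ij}\le1/n$. By the standard formula for the fundamental matrix, $\sum_s(1-n[A^s]_{ij})$ is the mean hitting time of $j$ from $i$ minus the mean hitting time of $j$ from a uniform start. The mean hitting time from distance $r$ is $3r(n-r)$, so
\[
\Delta_i=\frac{3n^2}4-\frac{n^2-1}2=\frac{n^2+2}4 .
\]
The worst-case delay is exactly $n^2/4+1$ rounds. For the four-agent matrix of \cite[Example~1]{ned17}, five extra rounds always suffice and four do not.
\end{example}

\subsection{The Information Lost on the Worst Network}

The delay is long on a slow network. However, the fraction of information that is lost in the meantime is bounded independently of the network. Define
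\[
\gamma_{n,k}=1-\prod_{l=0}^{n-1}\Big(1-\frac1k\Big\lfloor\frac{k+l}n\Big\rfloor\Big).
\]
The integer parts here split $k$ into $n$ parts that are as equal as possible. So $\gamma_{n,k}>1-1/e$. Also $\gamma_{n,n}=1-(1-1/n)^n$, which tends to $1-1/e$.

\begin{theorem}\label{thm:all}
For every network, model, agent $i$ and time $k\ge1$, we have $\bar g^i_k\ge\gamma_{n,k}\sum_j\bar a_{ij}\,\bar b(ke_j)$. Consequently,
\[
\sum_{i=1}^n\bar g^i_k\ \ge\ \gamma_{n,k}\sum_{j=1}^nI(\theta^*;X^j_1,\dots,X^j_k).
\]
The constant is optimal for all $n$ and $k$: for every $\varepsilon>0$ there are a matrix satisfying Assumption~\ref{as:graph} and a finite model with $\max_i\bar g^i_k<(\gamma_{n,k}+\varepsilon)\min_j\bar b(ke_j)$.
\end{theorem}
\begin{proof}
Once Eq.~\eqref{eq:walk} is available, the lower bound is a variant of the arguments that give $1-1/e$ in submodular maximization \cite{nem78,agr12}.

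For an integer $0\le N\le k$, let $\phi(N)$ be the minimum of $1-\prod_{l=1}^n(1-\kappa_l/k)$ over nonnegative integer vectors with sum $N$. It is attained when the entries differ by at most one. Passing from $N$ to $N+1$ raises a smallest entry, and increases $\phi$ by $k^{-1}$ times the product of the other $n-1$ factors. This increment is nonincreasing in $N$. So $\phi$ is concave, with $\phi(0)=0$ and $\phi(k)=\gamma_{n,k}$. Hence $\phi(N)\ge\gamma_{n,k}N/k$.

Put $F_j=\bar b(ke_j)$, and label the agents so that $F_1\ge\dots\ge F_n\ge F_{n+1}:=0$. Let $\sum_j\kappa_j=k$ and $x_j=\kappa_j/k$. Add the observations of agents $n,n-1,\dots,1$ in this order, using Lemma~\ref{lem:dim} each time. Summation by parts then gives
\begin{align*}
\bar b(\kappa)&\ge\sum_jF_jx_j\prod_{l<j}(1-x_l)
=\sum_j(F_j-F_{j+1})\Big(1-\prod_{l\le j}(1-x_l)\Big)\\
&\ge\gamma_{n,k}\sum_j(F_j-F_{j+1})\sum_{l\le j}x_l
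=\gamma_{n,k}\sum_jx_jF_j .
\end{align*}
Eq.~\eqref{eq:walk}, averaged over the prior, proves the first claim. Summing over $i$ proves the second.

For optimality, let $P$ be the matrix of a cyclic permutation of $V$. For $\eta\in(0,1)$, the matrix $A_\eta=(1-\eta)P+\frac\eta2(I+P')$ satisfies Assumption~\ref{as:graph}. The variables $[P^{T_j}]_{ij}$, $j\in V$, are independent Bernoulli variables with means $\kappa_j/k$, where the $\kappa_j$ add up to $k$ and differ by at most one. By Eq.~\eqref{eq:same}, the value of $\Gamma_i(V)$ for $A_\eta$ tends to $\gamma_{n,k}$ as $\eta\to0$, for every $i$. Now apply Proposition~\ref{prop:model} with $U=V$, $K=k$ and a small tolerance. \qed
\end{proof}

\subsection{The Information Lost on a Fixed Network}

Finally, we fix $A$ and compare agent $i$ with the least informed isolated agent at the same time. Let
\[
\rho^i_k=\inf\frac{\bar g^i_k}{\min_j\bar b(ke_j)},\qquad
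\tau_i=\frac12\sum_{s=0}^\infty\sum_{j=1}^n\Big|[A^s]_{ij}-\frac1n\Big| ,
\]
where the infimum is over all models with a positive denominator.

\begin{theorem}\label{thm:fixed}
With $\Gamma_i(V)$ as in Eq.~\eqref{eq:same},
\[
1-\frac{\tau_i}k\ \le\ \rho^i_k\ \le\ \Gamma_i(V)\ \le\ 1-\frac{\tau_i}k+\frac{n\sigma^k}{2k(1-\sigma)}+\frac{n^2}{k^2(1-\sigma)^2}.
\]
If $n=2$ and $z=2a_{11}-1$, then for every $k$,
\[
\rho^i_k=\Gamma_i(V)=1-\frac1{4k^2}\sum_{s,t=0}^{k-1}|z^s-z^t| .
\]
\end{theorem}
\begin{proof}
Let $F=\min_j\bar b(ke_j)$. Choose a uniform agent $J$, and put each $(s,J)$ in $S$ with probability $\min(1,nw_{s,J})$. Then $\E|S|=\sum_{s<k}\sum_j\min(1/n,w_{s,j})\ge k-\tau_i$. Lemmas~\ref{lem:sub} and~\ref{lem:dim} give $\bar g^i_k\ge F\,\E|S|/k$, which is the first inequality. The second follows from Proposition~\ref{prop:model}.

For the third, put $Y_j=w_{T_j,j}-1/n$. The sum of the $Y_j$ has mean zero, so $1-\Gamma_i(V)=\frac12\E|\sum_jY_j|$. Separating the term of largest modulus shows that
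\[
\frac12\Big|\sum_jY_j\Big|\ \ge\ \frac12\sum_j|Y_j|-\sum_{j<l}\min(|Y_j|,|Y_l|).
\]
The first term on the right has mean at least $\tau_i/k-n\sigma^k/(2k(1-\sigma))$. Each minimum has mean at most
\[
\E\,\sigma^{\max(T_j,T_l)}\le\frac1{k^2}\sum_{s\ge0}(2s+1)\sigma^s\le\frac2{k^2(1-\sigma)^2},
\]
and there are fewer than $n^2/2$ pairs.

Now let $n=2$. Take one uniform variable $\xi$ on $[0,1)$. For each $s<k$, select $(s,1)$ if $\xi<w_{s,1}$ and $(s,2)$ otherwise. The fractions $x_j=\kappa_j(S)/k$ add up to one, so two applications of Lemma~\ref{lem:dim} give $\bar b(\kappa(S))\ge(1-x_1x_2)F$. Since $w_{s,1}+w_{s,2}=1$,
\[
\E\,x_1x_2=\PP\big(w_{T_2,1}\le\xi<w_{T_1,1}\big)=\tfrac12\E|w_{T_1,1}-w_{T_2,1}|=\tfrac12\E|Y_1+Y_2|=1-\Gamma_i(V).
\]
Lemma~\ref{lem:sub} yields $\rho^i_k\ge\Gamma_i(V)$. The explicit value follows from $w_{s,1}=(1\pm z^s)/2$, where the sign depends only on $i$. \qed
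\end{proof}

For $z=0$ and $k=2$ the formula gives $7/8$, so the loss in Example~\ref{ex:two} is the largest possible for that network and time.

\section{Conclusions}\label{sec:concl}

Geometric averaging can leave every agent worse informed than it would be alone, even when the model is correct and the parameter is drawn from the common prior. The harm is limited in a way that does not depend on the model. Agent $i$ is never more than $\lceil\Delta_i\rceil$ rounds behind the average isolated agent, the network never loses more than a fraction $1/e$ of its information, and neither bound can be improved. The proof of Theorem~\ref{thm:time} uses only that the exponents lie in $[0,1]$. It therefore also covers deterministic time-varying directed networks, with $A^s$ replaced by the product of the last $s$ row-stochastic weight matrices.

Some questions remain. For $n\ge3$ and a general matrix, we have determined $\rho^i_k$ only up to $O(k^{-2})$, and we do not know whether it always equals $\Gamma_i(V)$. The matrices that approach $1-1/e$ are far from symmetric, so lazy Metropolis weights may admit a better constant. Finally, our extremal models have very many hypotheses, and it would be useful to know the cost of cooperation when their number is bounded.

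\begin{thebibliography}{99}

\bibitem{agr12} S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. \emph{Operations Research} 60 (2012), 150--162.

\bibitem{ald87} D. Aldous, P. Diaconis. Strong uniform times and finite random walks. \emph{Advances in Applied Mathematics} 8 (1987), 69--97.

\bibitem{ben08} J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geometric and Functional Analysis} 17 (2008), 1343--1415.

\bibitem{car26} M. Carpentiero, F. Scala, V. Matta, A. H. Sayed. A fundamental limit in decentralized decision-making. arXiv:2609.07479 (2026).

\bibitem{hes98} T. Heskes. Selecting weighting factors in logarithmic opinion pools. \emph{Advances in Neural Information Processing Systems} 10 (1998).

\bibitem{hua24} W. Huang, P. Strack, O. Tamuz. Learning in repeated interactions on networks. \emph{Econometrica} 92 (2024). arXiv:2112.14265.

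\bibitem{jad12} A. Jadbabaie, P. Molavi, A. Sandroni, A. Tahbaz-Salehi. Non-Bayesian social learning. \emph{Games and Economic Behavior} 76 (2012), 210--225.

\bibitem{kra05} A. Krause, C. Guestrin. Near-optimal nonmyopic value of information in graphical models. \emph{Uncertainty in Artificial Intelligence} (2005).

\bibitem{lal18} A. Lalitha, T. Javidi, A. D. Sarwate. Social learning and distributed hypothesis testing. \emph{IEEE Transactions on Information Theory} 64 (2018), 6161--6179.

\bibitem{lov95} L. Lov\'asz, P. Winkler. Efficient stopping rules for Markov chains. \emph{ACM Symposium on Theory of Computing} (1995), 76--82.

\bibitem{mad49} W. G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics} 20 (1949), 333--354.

\bibitem{ned17} A. Nedi\'c, A. Olshevsky, C. A. Uribe. Distributed learning for cooperative inference. arXiv:1704.02718 (2017).

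\bibitem{ned17a} A. Nedi\'c, A. Olshevsky, C. A. Uribe. Fast convergence rates for distributed non-Bayesian learning. \emph{IEEE Transactions on Automatic Control} 62 (2017). arXiv:1508.05161.

\bibitem{nem78} G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions, I. \emph{Mathematical Programming} 14 (1978), 265--294.

\bibitem{pay09} M. Payar\'o, D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Transactions on Information Theory} 55 (2009), 3613--3628.

\bibitem{sca26} F. Scala, M. Carpentiero, V. Matta, A. H. Sayed. Performance evaluation of social learning. arXiv:2606.09176 (2026).

\bibitem{sha16} S. Shahrampour, A. Rakhlin, A. Jadbabaie. Distributed detection: finite-time analysis and impact of network topology. \emph{IEEE Transactions on Automatic Control} 61 (2016). arXiv:1409.8606.

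\bibitem{uri22} C. A. Uribe, A. Olshevsky, A. Nedi\'c. Nonasymptotic concentration rates in cooperative learning, Parts I and II. \emph{IEEE Transactions on Control of Network Systems} 9 (2022).

\bibitem{wu23} B. Wu, C. A. Uribe. Frequentist guarantees of distributed (non)-Bayesian inference. arXiv:2311.08214 (2023).

\end{thebibliography}
\end{document}
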